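# An elementary proof of Gromov's mm spaces reconstruction theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gromov's reconstruction theorem asserts that a complete separable metric space with a fully supported Borel probability measure (an mm space) is determined, up to isomorphism, by the distributions of the distance matrices of its finite samples. We give a short proof of this theorem, with no additional assumption on the spaces. The proof applies one elementary fact about moments twice, with a diagonal extraction in between. Unlike Vershik's proof, the simplest one we know of, it needs no infinite sample, no law of large numbers and no theorem on images of Borel sets.

**2012 ACM Subject Classification** Probability and statistics, Computational geometry

**Keywords and phrases** metric measure spaces, distance matrices, reconstruction theorem, moments, Lipschitz maps

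## 1 Introduction

Many datasets are known only through the distances between their points, and one would like to know what these distances reveal about the population that was sampled. The usual model for this question is a *metric measure space*, or *mm space*. This is a triple $(X,\mathrm d_X,\mathrm P_X)$ in which $(X,\mathrm d_X)$ is a complete separable metric space and $\mathrm P_X$ is a Borel probability measure with full support: every non-empty open set has positive mass. An *isomorphism* between two mm spaces is a bijection $\phi:X\to Y$ such that:

1. $\mathrm d_Y(\phi(x),\phi(x'))=\mathrm d_X(x,x')$ for all $x,x'\in X$,
2. the pushforward $\phi_\sharp\mathrm P_X$ equals $\mathrm P_Y$.

Gromov's reconstruction theorem [7, §3½.5] says that the distributions of the sample distance matrices, taken over all sample sizes, determine an mm space up to isomorphism. It underlies the Gromov-weak topology [6], as well as the tests and classifiers of Brécheteau and Verdebout [3].

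Two kinds of proof are known. Gromov's own is analytic and uses moments of masses of balls. A detailed proof of this kind, built on eight lemmas, is given in [3]. The second kind is due to Vershik [10, 11], see also [7, §3½.7] and [8]. It compares two infinite equidistributed samples that have the same distance matrix. It is regarded as the simpler one, and it has been adapted to marked spaces [4] and to Lorentzian spaces [2]. Related uniqueness theorems hold for more general functions of two variables [1, 5, 12]. In particular, Borgs, Chayes and Lovász [1] describe a point by the values of the function at a sequence of random *anchors*, and use moments to couple the anchors of two spaces.

In this paper, we prove the theorem for all mm spaces by a third route. The proofs in [3, 11] look for two dense sequences, one in each space, with the same distance matrix. Showing that they exist takes a compactness argument inside the space in [3], and a measurability argument in Vershik's approach. We do not look for such sequences. We choose anchors in the second space without controlling their mutual distances, and we pass to the limit in the *distance functions* to the anchors. After a normalization, these functions are 1-Lipschitz with values in $[0,1]$, so a convergent subsequence always exists. Equality of the mean distances then forces the limit map to be isometric.

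The individual ingredients are not new. The use of moments and of Fubini's theorem is Gromov's, and our first step is a variant of [3, Lemmas 9 and 10] in which balls are replaced by monomials. The embedding by distances to a dense sequence is due to Fréchet, and its use together with moments is close to [1]. Pushforwards by 1-Lipschitz maps are Gromov's *measurements* [9, Chapter 5]. Comparing mean distances is the device that proves the antisymmetry of the Lipschitz order [9, Section 2.2]. Our contribution is to combine these ideas into a direct proof, which to our knowledge has not been done. No result of the cited works is used.

Section 2 states and proves the theorem, and Section 3 compares the proof with the earlier ones. The two elementary lemmas that we need are proved in Appendix A.

## 2 The reconstruction theorem

### 2.1 The theorem

For $r\ge2$, let $\mathrm P_{X,r}$ be the pushforward of $\mathrm P_X^{\otimes r}$ by the map
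$$(x_1,\dots,x_r)\mapsto(\mathrm d_X(x_i,x_j))_{1\le i<j\le r}.$$

▶ **Theorem 1** (Gromov [7]). *Let $(X,\mathrm d_X,\mathrm P_X)$ and $(Y,\mathrm d_Y,\mathrm P_Y)$ be complete separable metric spaces with Borel probability measures of full support. The following are equivalent:*

1. *$\mathrm P_{X,r}=\mathrm P_{Y,r}$ for all $r\ge2$.*
2. *The two spaces are isomorphic.*

An isomorphism, applied to each coordinate, sends $\mathrm P_X^{\otimes r}$ to $\mathrm P_Y^{\otimes r}$ and preserves distance matrices. So point 2 implies point 1. The next example, adapted from [1, Example 2], shows that the converse needs completeness. It serves only for the comparison in Section 3.

▶ **Example 2.** Let $\mathrm P$ have density $2x$ on $[0,1]$. Split $[0,1]$ into two sets $E$ and $E'$, both of outer measure 1, and give each the usual distance and the trace of $\mathrm P$. Both spaces have the same distance matrix distributions as $([0,1],\mathrm P)$. A measure-preserving isometry from $E$ onto $E'$ would extend to an isometry of $[0,1]$ that preserves $\mathrm P$. The only such isometry is the identity, but $E$ and $E'$ are disjoint.

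### 2.2 Proof of the theorem

For a finite or countable set $I$, we equip $Q_I=[0,1]^I$ with the distance $\|s-t\|=\sup_{i\in I}|s_i-t_i|$, and we write $Q$ when $I=\{1,2,\dots\}$. A *monomial* is a finite product of coordinates, repetitions being allowed. The *moments* of a map $u$ from an mm space to $Q_I$ are the integrals of $h\circ u$, where $h$ is a monomial.

The plan is to embed $X$ isometrically in $Q$, and then to find a 1-Lipschitz map from $Y$ to $Q$ with the same moments. The main tool is Lemma 3: two continuous maps with the same moments have the same pushforward measure, and their images have the same closure. We use it once to choose anchors in $Y$, and once to conclude.

We now give the details, assuming point 1. Replace each distance $\mathrm d$ by $\mathrm d/(1+\mathrm d)$. This is again a distance, with the same open sets and the same Cauchy sequences, and the change affects neither point 1 nor point 2. So we may assume that $\mathrm d_X,\mathrm d_Y\le1$.

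Fix a dense sequence $(a_i)_{i\ge1}$ in $X$, and define
$$f:X\to Q,\qquad f(x)=(\mathrm d_X(a_i,x))_{i\ge1}.$$
The triangle inequality gives $\|f(x)-f(x')\|\le \mathrm d_X(x,x')$, and taking $a_i$ close to $x$ gives equality. Thus $f$ is isometric.

**Step 1: anchors in $Y$.** Fix $n\ge1$ and let $A=\{0,\dots,n\}^n$. Define $M_{X,n}:X^n\to Q_A$ by
$$M_{X,n}(x_1,\dots,x_n)_\alpha=\int_X\prod_{i=1}^n \mathrm d_X(x_i,z)^{\alpha_i}\,\mathrm{dP}_X(z),\qquad\alpha\in A,$$
with $0^0=1$, and define $M_{Y,n}$ in the same way. These maps are continuous by dominated convergence. Their domains are mm spaces for the maximum distance and the product measure. For $\alpha^1,\dots,\alpha^p\in A$, Fubini's theorem gives
$$\int_{X^n}\prod_{k=1}^p (M_{X,n})_{\alpha^k}\,\mathrm{dP}_X^{\otimes n}=\int_{X^{n+p}}\prod_{k=1}^p\prod_{i=1}^n \mathrm d_X(x_i,x_{n+k})^{\alpha^k_i}\,\mathrm{dP}_X^{\otimes(n+p)}.$$
The right-hand side depends only on $\mathrm P_{X,n+p}$, so $M_{X,n}$ and $M_{Y,n}$ have the same moments. By Lemma 3, their images have the same closure. Hence there are points $b^n_1,\dots,b^n_n\in Y$ such that
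$$\|M_{Y,n}(b^n_1,\dots,b^n_n)-M_{X,n}(a_1,\dots,a_n)\|\le\frac1n.\tag{1}$$

**Step 2: a limit map.** The maps
$$g^n:Y\to Q,\qquad g^n(y)=(\mathrm d_Y(b^n_1,y),\dots,\mathrm d_Y(b^n_n,y),0,0,\dots)$$
are 1-Lipschitz. By Lemma 4, a subsequence converges, at every point and in every coordinate, to a 1-Lipschitz map $g:Y\to Q$.

Let $h(t)=t_1^{\alpha_1}\cdots t_\ell^{\alpha_\ell}$ be a monomial. For $n\ge\max(\ell,\alpha_1,\dots,\alpha_\ell)$, the coordinate $(\alpha_1,\dots,\alpha_\ell,0,\dots,0)$ of (1) reads
$$\left|\int_Y h\circ g^n\,\mathrm{dP}_Y-\int_X h\circ f\,\mathrm{dP}_X\right|\le\frac1n.$$
By dominated convergence along the subsequence, $g$ and $f$ have the same moments.

**Step 3: the isomorphism.** Let $Z=f(X)\cup g(Y)$. By Lemma 3, $f_\sharp\mathrm P_X$ and $g_\sharp\mathrm P_Y$ are the same measure on $Z$, and both $f(X)$ and $g(Y)$ are dense in $Z$. Using in turn this equality of measures, the fact that $f$ is isometric, and $\mathrm P_{X,2}=\mathrm P_{Y,2}$, we obtain
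$$\int\|g(y)-g(y')\|\,\mathrm{dP}_Y^{\otimes2}=\int\|f(x)-f(x')\|\,\mathrm{dP}_X^{\otimes2}=\int \mathrm d_X\,\mathrm{dP}_X^{\otimes2}=\int \mathrm d_Y\,\mathrm{dP}_Y^{\otimes2}.$$
So the continuous non-negative function $\mathrm d_Y(y,y')-\|g(y)-g(y')\|$ has integral zero. Since $\mathrm P_Y^{\otimes2}$ has full support, it vanishes everywhere, and $g$ is isometric.

The sets $f(X)$ and $g(Y)$ are therefore complete, hence closed in $Z$. Being dense, they both equal $Z$. Then $\phi=g^{-1}\circ f$ is an isometry from $X$ onto $Y$, and
$$\phi_\sharp\mathrm P_X=(g^{-1})_\sharp(g_\sharp\mathrm P_Y)=\mathrm P_Y.$$
Thus $\phi$ is an isomorphism. ◀

## 3 Comparison with earlier proofs

### 3.1 Vershik's proof

Written in full, Vershik's argument has four parts.

1. Construct the infinite product measures, and deduce from the hypothesis that the two infinite distance matrices have the same distribution.
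2. Show that almost every sequence is equidistributed. This uses the strong law of large numbers and a countable family of test functions or sets.
3. Find one matrix that comes from an equidistributed sequence in each space.
4. Extend the resulting map between the two sequences to an isometry, and check that it preserves the measure.

Part 3 is easily overlooked, because it amounts to intersecting two sets of full measure. But these sets are images of Borel sets, and their measurability has to be addressed. One needs Lusin's theorem on analytic sets, or inner regularity by compact sets, or a coupling obtained by disintegration. The difficulty is real. In Example 2, parts 1 and 2 remain valid, whereas part 3 fails: two such sequences would again define a $\mathrm P$-preserving isometry of $[0,1]$ sending a point of $E$ to a point of $E'$.

Our proof needs none of the theorems behind parts 1 to 3, and it extends no isometry. It involves only finite samples and continuous maps, and completeness enters only through the fact that a complete subset is closed. Its prerequisites are Fubini's theorem, dominated convergence, the monotone class lemma, Weierstrass approximation and the Bolzano–Weierstrass theorem.

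If the theorems behind parts 1 to 3 are quoted, Vershik's argument takes fewer lines than Section 2.2, and it avoids polynomial approximation. The simplification we claim concerns the whole proof, prerequisites included: those theorems are replaced by the two short lemmas of Appendix A.

### 3.2 Proofs by masses of balls

The mass of a ball need not depend continuously on its centre. For this reason, the proof in [3] discards exceptional radii and enumerates intersections of balls. It then makes the anchors converge by a packing argument, passes the masses to the limit, extends an isometry, and proves surjectivity by inclusion–exclusion.

These steps disappear here. Integrals of monomials are continuous in the anchors, the extraction concerns only real numbers in $[0,1]$, and surjectivity comes from the same lemma as the equality of the measures.

## 4 Conclusion and Perspectives

We have derived Gromov's reconstruction theorem, for all mm spaces, from the fact that a measure on a cube is determined by its moments and from a diagonal extraction. The hypothesis was used only through moments of the normalized distances between two independent finite samples. The extraction gives no rate. It would be interesting to know whether Step 1 can be made quantitative enough to bound the Gromov–Wasserstein distance in terms of the metric introduced in [3], for spaces with controlled covering numbers.

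## A Proofs

Both lemmas are standard. We prove them so that the whole argument can be checked here.

### A.1 Lemma 3 and its proof

▶ **Lemma 3** (Moments determine images). *Let $S$ and $T$ be mm spaces, let $I$ be finite or countable, and let $u:S\to Q_I$ and $v:T\to Q_I$ be continuous maps with the same moments. Set $Z=u(S)\cup v(T)$. Then $u_\sharp\mathrm P_S=v_\sharp\mathrm P_T$ as Borel measures on $Z$, and both $u(S)$ and $v(T)$ are dense in $Z$.*

**Proof.** Let $J\subset I$ be finite. The distributions of $(u_i)_{i\in J}$ and $(v_i)_{i\in J}$ on $[0,1]^J$ give the same integral to every polynomial. By Weierstrass approximation, they give the same integral to every continuous function, so they are equal.

Thus $u_\sharp\mathrm P_S$ and $v_\sharp\mathrm P_T$ agree on the algebra of subsets of $Z$ defined by a Borel condition on finitely many coordinates. By the monotone class lemma, they agree on the σ-algebra it generates. This σ-algebra contains every closed ball $\bigcap_{i\in I}\{t\in Z:|t_i-s_i|\le\rho\}$. Since $Z$ is separable, it contains every open set, and the two measures are equal.

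If an open set $U\subset Z$ misses $u(S)$, then $\mathrm P_T(v^{-1}(U))=\mathrm P_S(u^{-1}(U))=0$. By full support, the open set $v^{-1}(U)$ is empty, and so $U$ is empty. Hence $u(S)$ is dense in $Z$, and by symmetry so is $v(T)$. ◀

### A.2 Lemma 4 and its proof

▶ **Lemma 4** (Diagonal extraction). *Let $Y$ be a separable metric space, and let $g^n:Y\to Q$, $n\ge1$, be 1-Lipschitz maps. There are a 1-Lipschitz map $g:Y\to Q$ and a subsequence along which $g^n_i(y)\to g_i(y)$ for every $i\ge1$ and every $y\in Y$.*

**Proof.** Let $C\subset Y$ be countable and dense. By a diagonal extraction in $[0,1]$, we may assume that $g^n_i(c)$ converges for every $i\ge1$ and every $c\in C$. For $y\in Y$ and $c\in C$, we then have
$$\limsup_n g^n_i(y)-\liminf_n g^n_i(y)\le2\,\mathrm d_Y(y,c).$$
As $C$ is dense, $g^n_i(y)$ has a limit $g_i(y)$. The inequalities $|g^n_i(y)-g^n_i(y')|\le \mathrm d_Y(y,y')$ pass to the limit, so $g$ is 1-Lipschitz. ◀
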